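# Delaying a Projection Method: Two Sharp Limits for Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much delay a projection method tolerates before it loses norm convergence.

Let $U, V$ be intersecting closed convex subsets of a real Hilbert space, with projections $A, B$. Suppose that alternating projections converge in norm from every starting point, and let

$$x_n := \tfrac12 Bx_{\beta(n)}+\tfrac12 Ax_{\alpha(n)},\qquad \alpha(n),\beta(n)<n.$$

Given any sequence $1\le D_n\to\infty$, we construct a cone and a hyperplane of this kind, meeting only at $0$, for which $(x_n)$ can fail to converge in norm. It fails for a schedule with both delays at most $D_n$, and for one with $\beta(n)=n-1$ and $n-\alpha(n)\le 2\log_2 n$.

Both bounds are sharp. For every pair of this kind, bounded delays force $d(x_n,U\cap V)\to0$. If $\beta(n)=n-1$ and $n-\alpha(n)\le c\log_2 n$ with $c<2$, then $(x_n)$ converges in norm.

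## Introduction

SETTING. These assumptions are in force everywhere below:

- $X$ is a real Hilbert space;
- $U, V$ are closed convex sets with nearest point projections $A, B$;
- $Z:=U\cap V$ is nonempty and, after a translation, contains $0$.

Our starting point is a theorem from [1].

**Fact 1 (Bauschke and Corless, 1997)** If $U$ and $V$ are subspaces, then every sequence with $x_n=\frac12Bx_{n-1}+\frac12Ax_{n-2}$ converges in norm to the projection of $\frac13x_0+\frac23x_1$ onto $Z$.

The proof in [1] takes norm convergence of alternating projections from von Neumann's theorem and passes it on to the delayed iteration by summability. Remark 12 of [1] raises the prospect of more general asynchronous methods and of more general idempotent operators. We ask how far norm convergence can be passed on when the delays vary and the operators are projections onto convex sets. For these, von Neumann's conclusion has to be assumed:

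**Fact 2 (Hundal, 2004 [11])** There are a closed convex cone and a hyperplane in $\ell^2$ for which some sequence of alternating projections does not converge in norm.

We therefore call $(U,V)$ a *von Neumann pair* if $((BA)^ny)$ converges in norm for every $y\in X$. Our subject is the iteration

$$\boxed{x_0,x_1\in X.\qquad x_n:=\tfrac12Bx_{\beta(n)}+\tfrac12Ax_{\alpha(n)},\quad\forall n\ge2.}$$

The integers $0\le\alpha(n),\beta(n)<n$ form the *schedule*, and $n-\alpha(n)$, $n-\beta(n)$ are the *delays*. For von Neumann pairs, Theorems 9 and 12 give the following picture.

| schedule | always true | counterexample with $Z=\{0\}$ |
|---|---|---|
| both operators delayed | bounded delays give $d(x_n,Z)\to0$ | delays growing arbitrarily slowly |
| $\beta(n)=n-1$, as in Fact 1 | delays $\le c\log_2n$ with $c<2$ give norm convergence | delays $\le2\log_2n$ |

The counterexample differs from the known ones in three ways.

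- *The delays alone cause the failure.* In Hundal's example, its version for averaged projections [2], and the recent family of Bauschke and Tung [3], the undelayed method already fails. We have to make every undelayed orbit converge.
- *There is only one solution.* Scalar averaging with long delays is known to oscillate between different solutions [4]; see [12] for a threshold in another scalar model. This mechanism is unavailable when $Z=\{0\}$.
- *The failure is nonlinear.* For subspaces, $\beta(n)=n-1$ and $n-\alpha(n)\le2\log_2n$ still give norm convergence (Remark 13).

Earlier convergence theorems for asynchronous nonexpansive iterations, such as [7, 9, 10], work in finite dimensions or give weak convergence. Transferring norm convergence by comparing the tails of two processes is an idea of Passty [13] and Güler [8], who applied it to proximal iterations and semigroups.

We first build a chain of nested cones. The section after that turns the chain into the counterexample. We then prove the two matching convergence statements.

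## The geometric part: done with nested cones

We want a decreasing sequence of cones such that projecting onto all of them in turn sends every vector to $0$, while skipping some of them keeps one vector large. The first ingredient is an elementary device that also underlies [11].

**Observation 3** Let $0<\theta\le\pi$ and let $s\ge2$ be an integer. For $1\le l\le s$, let $\Sigma_l$ be the closed convex cone of points in the plane with polar angle in $[l\theta/s,\theta]$. Projecting $(1,0)$ onto $\Sigma_1,\dots,\Sigma_l$ in turn gives the point with angle $l\theta/s$ and radius $\cos^l(\theta/s)$. The final radius $\cos^s(\theta/s)$ tends to $1$ as $s\to\infty$.

The second ingredient is a pair of walks with a common start. No step of either walk increases the distance to a later point of either walk, and yet they end far apart.

**Lemma 4** For every integer $L\ge1$, there are an integer $M\ge1$ and points $w_{-1}=y_{-1}$, $w_0,\dots,w_M$, $y_0,\dots,y_M$ of a Euclidean space such that, whenever $0\le b\le c\le M$ and $z\in\{w_c,y_c\}$,

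(a) $\langle w_b-w_{b-1},z-w_b\rangle\ge0$;

(b) $\|y_b-z\|\le\|y_{b-1}-z\|$, and $y_b\ne y_{b-1}$.

Moreover, $\sum_{b=0}^M\|w_b-w_{b-1}\|^2=4M$ and $\|y_M-w_M\|^2\ge2LM$.

**Proof.** Take orthonormal vectors $t$, $f$ and $u_k$ ($k\in\mathbb Z$); only finitely many will be used. Put

$$\psi(i):=L\max\{L-|i|,0\},\qquad \varphi_b:=\sum_k\psi(k-b)u_k.$$

Choose an integer $\Lambda\ge2\|\varphi_0\|$, let $M:=\Lambda^2$, and define

$$w_{-1}=y_{-1}:=-\Lambda t+u_0,\qquad w_b:=bt+u_b,\qquad y_b:=bt+\varphi_b+\sqrt{2Lb}\,f.$$

The squared steps of $(w_b)$ add up to $\Lambda^2+3M=4M$. The $f$-coordinate gives $\|y_M-w_M\|^2\ge2LM$.

Let $b=0$. The inner product in (a) is $\Lambda c\ge0$. For (b), write $z=ct+z'+\gamma f$ with $z'\in\{u_c,\varphi_c\}$. Since $\|\varphi_0-z'\|\le\Lambda$,

$$\|y_0-z\|^2\le c^2+\Lambda^2+\gamma^2\le(c+\Lambda)^2+\gamma^2\le\|y_{-1}-z\|^2.$$

Now let $b\ge1$ and $i:=c-b$. For $z=w_c$, the inner product in (a) is $0$ if $i=0$ and $i-1$ otherwise. For $z=y_c$, it is $i-1+\psi(i)-\psi(i+1)\ge0$.

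For (b) with $z=w_c$, we compute

$$\|y_{b-1}-w_c\|^2-\|y_b-w_c\|^2=2i+1+2\big(\psi(i)-\psi(i+1)\big)-2L.$$

This is positive, because either $i\ge L$ or $\psi(i)-\psi(i+1)=L$. For (b) with $z=y_c$, the $t$- and $f$-coordinates both move toward those of $y_c$. All the $\varphi_b$ have the same norm, and

$$\langle\varphi_b-\varphi_{b-1},\varphi_c\rangle=L\sum_{l=0}^{L-1}\big(\psi(l-i)-\psi(l+1+i)\big)\ge0.\qquad\square$$

To pass from points to cones we use Gaussian inner products, which [3] uses for a single curve. We also realize a reflection as a half-turn through an extra dimension, a familiar device in distance geometry [5].

**Lemma 5** For every integer $L\ge1$, there are a Euclidean space $E$, unit vectors $p,q\in E$, and closed convex cones

$$\{x:\langle p,x\rangle\ge0\}=\Gamma_0\supseteq\Gamma_1\supseteq\dots\supseteq\Gamma_m=\mathbb R_+q$$

with two properties. Projecting $p$ onto $\Gamma_1,\dots,\Gamma_m$ in turn gives a vector of norm at most $\frac12$. Projecting $p$ along a suitable subsequence ending with $\Gamma_m$ gives $e^{-2/L}q$.

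**Proof.** The Gaussian kernel on a Euclidean space is positive definite [14]. Hence we can attach to the points $z$ of Lemma 4 unit vectors $\hat z$ with

$$\langle\hat z,\hat z'\rangle=\exp\big(-\|z-z'\|^2/(2LM)\big).$$

Let $E$ be the orthogonal sum of their span and the span of new orthonormal vectors $f_0,\dots,f_M$. Put $p:=\hat w_{-1}$ and $q:=\hat w_M$. For $0\le b\le M$, put

$$\mu_b:=\langle\hat w_{b-1},\hat w_b\rangle,\qquad \nu_b:=\frac{\hat y_{b-1}-\hat y_b}{\|\hat y_{b-1}-\hat y_b\|}.$$

Using Observation 3 with $\theta=\pi$ and a large $s$, define

$$W_{b,l}:=\{x:(\langle x,\nu_b\rangle,\langle x,f_b\rangle)\in\Sigma_l\},\qquad \Pi_b:=\{x:\langle\hat w_{b-1}-\mu_b\hat w_b,x\rangle\le0\}.$$

List $\Gamma_0$, then $W_{b,1},\dots,W_{b,s},\Pi_b$ for $b=0,\dots,M$, and finally $\mathbb R_+q$. The $\Gamma_j$ are the running intersections of this list. Write $\Omega_b$ for the running intersection up to $\Pi_b$, and put $\Omega_{-1}:=\Gamma_0$.

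Let $0\le b\le c$ and $z\in\{w_c,y_c\}$. Lemma 4(a) says that

$$\|w_{b-1}-z\|^2\ge\|w_{b-1}-w_b\|^2+\|w_b-z\|^2,$$

which means $\hat z\in\Pi_b$. Lemma 4(b) gives $\langle\hat z,\nu_b\rangle\le0$, so $\hat z\in W_{b,l}$ for all $l$. Also, $\Gamma_0$ contains all the vectors $\hat z$. Consequently $\Omega_b$ contains $\hat w_c$ and $\hat y_c$ for all $c\ge b$. In particular, $\Gamma_m=\mathbb R_+q$.

The projection of $\hat w_{b-1}$ onto $\Pi_b$ is $\mu_b\hat w_b$. This point lies in $\Omega_b$, so it is also the projection onto $\Omega_b$. Thus the subsequence $\Omega_0,\dots,\Omega_M,\Gamma_m$ takes $p$ to $\mu_0\cdots\mu_Mq=e^{-2/L}q$.

For the full sequence, write $\hat y_{b-1}=v+h\nu_b$ and $\hat y_b=v-h\nu_b$, where $v\perp\nu_b,f_b$ and $0<h\le1$. Projecting $\hat y_{b-1}$ onto $W_{b,1},\dots,W_{b,l}$ in turn gives

$$v+h\cos^l(\pi/s)\big(\cos(l\pi/s)\,\nu_b+\sin(l\pi/s)\,f_b\big).$$

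These points lie in $[\hat y_{b-1},\hat y_b]+\mathbb Rf_b$. That set is contained in $\Omega_{b-1}$, since no earlier constraint involves $f_b$. Hence the points are also the projections onto the running intersections.

The last of them is within $1-\cos^s(\pi/s)$ of $\hat y_b\in\Omega_b$. Projections are nonexpansive, so these errors at most add up. The full sequence therefore takes $p$ to a vector of norm at most

$$\langle\hat y_M,q\rangle+(M+1)\big(1-\cos^s(\pi/s)\big).$$

Since $\langle\hat y_M,q\rangle\le e^{-1}$, this is at most $\frac12$ for large $s$. $\square$

**Theorem 6** There are a separable Hilbert space $H$ and closed convex cones $H=K_0\supseteq K_1\supseteq\cdots$ with intersection $\{0\}$ whose projections $Q_j$ satisfy:

(a) $Q_j\cdots Q_{J+1}x\to0$ as $j\to\infty$, for every $J\ge0$ and $x\in H$;

(b) for some indices $0=j_0<j_1<\cdots$ and some unit vector $a_0$, all the vectors $a_k:=Q_{j_k}a_{k-1}$ have norm at least $\frac12$.

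**Proof.** For $k\ge1$, take $E_k,p_k,q_k$ and the corresponding cones from Lemma 5 with $L=2^{k+3}$. Let $H:=\bigoplus_kE_k$.

The cones $K_j$ come in blocks. Each cone of block $k$ requires the components in $E_1,\dots,E_{k-1}$ to vanish and imposes one further condition. First we require, in turn, that the $E_k$-component lie in each cone $\Gamma_j$ of Lemma 5. Then we require, in turn, that the component in $E_k\oplus\mathbb Rp_{k+1}$ lie in each sector $\Sigma_l$ of Observation 3, placed in the plane with axes $q_k,p_{k+1}$. Here $\theta=\pi/2$, and $s$ is so large that $\cos^s(\theta/s)\ge e^{-2/L}$.

The last cone of block $k$ consists of the vectors $x\perp E_1,\dots,E_k$ with $\langle x,p_{k+1}\rangle\ge0$. So the cones decrease, and their intersection is $\{0\}$.

(a) By density and nonexpansiveness, we may assume $x\in E_1\oplus\dots\oplus E_k$, where block $k$ comes after index $J$. The conditions of blocks $1,\dots,k$ involve only the component in $E_1\oplus\dots\oplus E_k\oplus\mathbb Rp_{k+1}$, so their projections preserve this subspace. After block $k$, the vector therefore lies in $\mathbb R_+p_{k+1}$. Every later block carries it to the next such ray and at least halves its norm.

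(b) Start at $a_0:=p_1$. In each block, use the subsequence of Lemma 5 and all the sectors. The norm never falls below $\prod_k\exp(-4/2^{k+3})=e^{-1/2}$. $\square$

## The main result

We begin with estimates valid for any pair $U,V$. Put

$$T:=\tfrac12(A+B),\qquad r(x)^2:=\tfrac12d(x,U)^2+\tfrac12d(x,V)^2.$$

The function $r\ge0$ is $1$-Lipschitz. For $P\in\{A,B\}$, the inequality $\langle x-Px,Px-Py\rangle\ge0$ gives

$$\|Px-y\|^2\le\|x-y\|^2-\|x-Px\|^2+2\|x-Px\|\,\|y-Py\|.\tag{1}$$

Averaging over $P$, we get

$$\|Tx-y\|^2\le\|x-y\|^2-r(x)^2+2r(x)r(y).\tag{2}$$

**Lemma 7** (a) For all $x\in X$ and integers $t\ge0$,

$$r(Tx)\le r(x),\qquad\sum_{k}r(T^kx)^2\le\|x\|^2,$$

$$\|T^tx-x\|^2\le t\,r(x)^2,\qquad\|T^{t+1}x-T^tx\|\le\frac{2\|x\|}{t+1}.$$

(b) $(U,V)$ is a von Neumann pair if and only if $(T^tx)$ converges in norm for every $x$. The limits then lie in $Z$.

**Proof.** (a) These estimates are standard. The first follows from

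$$r(Tx)^2\le\tfrac12\|Tx-Ax\|^2+\tfrac12\|Tx-Bx\|^2=r(x)^2-\|Tx-x\|^2.$$

The second and third follow by iterating (2) with $y=0$ and $y=x$. The step lengths are nonincreasing, so for $t':=\lfloor t/2\rfloor$,

$$(t-t'+1)\|T^{t+1}x-T^tx\|^2\le r(T^{t'}x)^2\le\|x\|^2/(t'+1).$$

This gives the fourth.

(b) Let $s_1:=\|x-Ax\|$ and $s_2:=\|Ax-BAx\|$. Then $|s_2-d(x,V)|\le s_1$. By (1) and (2), both $R=BA$ and $R=T$ satisfy

$$\|Rx-y\|^2\le\|x-y\|^2-\tfrac12r(x)^2+Cr(x)r(y),\qquad r(Rx)\le Cr(x),$$

with an absolute constant $C$. In particular, $\sum_kr(R^kx)^2<\infty$. If $R'$ is the other of the two maps, then

$$\|Rx-R'y\|^2\le\|x-y\|^2-\tfrac12r(y)^2+C'r(x)r(y)\le\|x-y\|^2+C''r(x)^2.$$

Hence $\|R^{t+m}x-R'^{\,t}R^mx\|^2\le C''\sum_{k\ge m}r(R^kx)^2$ for all $t$. If all $R'$-orbits converge, it follows that $(R^kx)$ is Cauchy. At its limit, $r$ vanishes. $\square$

We now define the two sets. Take $H$ and $(K_j)$ from Theorem 6, and numbers $1\ge\varepsilon_1\ge\varepsilon_2\ge\dots>0$ to be chosen later. Let

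$$X:=H\times\mathbb R,\qquad g(h):=\sup_j\varepsilon_jd(h,K_j),$$

$$U:=\{(h,s):s\ge g(h)\},\qquad V:=H\times\{0\}.$$

The function $g$ is sublinear and $1$-Lipschitz, and it vanishes only at $0$. Thus $U$ is a closed convex cone and $Z=\{0\}$. We identify $H$ with $V$. Besides $T$, we need the nonexpansive map $G:=\frac12(A+BA)$.

**Lemma 8** Let $z\in K_{j-1}$ with $\|z\|\le1$. Let $F$ be a composition of $m'$ maps, of which $m$ equal $T$ and the rest equal $G$. Then

(a) $\|Fz-z\|\le\sqrt{m'}\,\varepsilon_j$;

(b) $\|Fz-Q_jz\|\le\exp(-m\varepsilon_j^2/8)+\sqrt{3m'\varepsilon_j\varepsilon_{j+1}}$.

**Proof.** (a) We have $Bz=z$ and $d(z,U)\le g(z)\le\varepsilon_j$. By (1), each factor increases the squared distance to $z$ by at most $\varepsilon_j^2$.

(b) Let $U'\supseteq U$ be the epigraph of $\varepsilon_jd(\cdot,K_j)$. Let $A'$ be its projection, and form $T',G',F'$ with $A'$ in place of $A$. Put $p:=Q_jz$ and $u:=(z-p)/\|z-p\|$. Let $\Sigma$ be the plane circular sector with apex $p$, radius $\|z-p\|$, and edge directions $(u,0)$ and $(u,\varepsilon_j)$. If $z=p$, take $\Sigma:=\{p\}$ instead.

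The set $U'$ contains the upper edge of $\Sigma$ and lies in the half-space $s\ge\varepsilon_j\langle u,h-p\rangle$. So on $\Sigma$, the maps $A'$ and $B$ are the orthogonal projections onto the two edges. Hence $T'$ and $G'$ preserve $\Sigma$. The map $G'$ does not increase the distance to $p$, and $T'$ multiplies it by at most

$$\tfrac12\big(1+(1+\varepsilon_j^2)^{-1/2}\big)\le1-\varepsilon_j^2/8.$$

Therefore $\|F'z-p\|\le\exp(-m\varepsilon_j^2/8)$.

Next let $v\in X$ and $v'\in\Sigma$, and put $b:=v-Av$, $b':=v'-A'v'$. Then $\|b'\|\le\varepsilon_j$. The $H$-component of $A'v'$ lies in $[p,z]\subseteq K_{j-1}$, so $d(A'v',U)\le\varepsilon_{j+1}$. Also, $Av\in U'$. Thus

$$\langle b,Av-A'v'\rangle\ge-\varepsilon_{j+1}\|b\|,\qquad\langle b',Av-A'v'\rangle\le0,$$

and consequently

$$\begin{aligned}\|Av-A'v'\|^2&\le\|v-v'\|^2-\|b-b'\|^2+2\varepsilon_{j+1}\big(\|b-b'\|+\varepsilon_j\big)\\&\le\|v-v'\|^2+3\varepsilon_j\varepsilon_{j+1}.\end{aligned}$$

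The same bound follows for $\|Tv-T'v'\|^2$ and $\|Gv-G'v'\|^2$. Hence $\|Fz-F'z\|^2\le3m'\varepsilon_j\varepsilon_{j+1}$. $\square$

If the $\varepsilon_j$ decrease quickly, Lemma 8 shows that the undelayed method imitates every $Q_j$ in turn. A delayed method can remember an old point, and this lets it skip cones.

**Theorem 9** Let $D_n\ge1$ and $D_n\to\infty$. There are a closed convex cone $U$ and a closed hyperplane $V$ in $\ell^2$, forming a von Neumann pair with $U\cap V=\{0\}$, and a unit vector $x_0=x_1$, with the following property. In each of the classes

(i) both delays are at most $D_n$ for all $n\ge2$, and $\alpha(n),\beta(n)\to\infty$;

(ii) $\beta(n)=n-1$ and $n-\alpha(n)\le2\log_2n$ for all $n\ge2$,

there is a schedule for which $\limsup\|x_n\|\ge\frac14$ and $(x_n)$ does not converge in norm.

**Proof.** Take $(j_k)$ and $(a_k)$ from Theorem 6. Put $x_0=x_1:=a_0$ and $\gamma_k:=2^{-k}/20$. The schedules consist of rounds, and round $k$ leads approximately from $a_{k-1}$ to $a_k$.

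*A finite program for skipping cones.* We use Browder's anchoring argument [6]. Fix $k$, and write $a:=a_{k-1}$ and $R:=Q_{j_k}\cdots Q_{j_{k-1}+1}$. The map $R$ is nonexpansive, takes its values in $K_{j_k}$, and fixes $a_k$.

For $\lambda=2^{-i}$, let $z^*$ be the fixed point of the strict contraction $z\mapsto\lambda a+(1-\lambda)Rz$. Then

$$\lambda\langle a-z^*,z^*-a_k\rangle=(1-\lambda)\langle z^*-Rz^*,z^*-a_k\rangle\ge0.$$

Since $a_k=Q_{j_k}a$, it follows that

$$\|z^*-a_k\|^2\le\langle a-a_k,z^*-a_k\rangle=\lambda\|a-a_k\|^2+(1-\lambda)\langle a-a_k,Rz^*-a_k\rangle\le\lambda.$$

The contraction consists of $R$ followed by $i$ midpoint operations $z\mapsto\frac12(z+a)$. So some finite *program* of $\ell_k\ge1$ instructions, each either $R$ or a midpoint operation, takes $a$ to within $\gamma_k$ of $a_k$. All its intermediate points lie in $K_{j_{k-1}}$ and in the unit ball. The program does not depend on the $\varepsilon_j$.

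*The choice of parameters.* For $j_{k-1}<j\le j_k$, put

$$\delta_j:=\frac{\gamma_k}{2\ell_k(j_k-j_{k-1})},\qquad m_j:=\Big\lceil\frac{8}{\delta_j\varepsilon_j^2}\Big\rceil.$$

Note that $\sum_j\delta_j<\infty$. We require $\varepsilon_{j+1}\le\delta_j^3\varepsilon_j/54$ for all $j$, with equality when $j_{k-1}<j<j_k$. Lemma 8(b) then gives

$$\|Fz-Q_jz\|\le2\delta_j\qquad(z\in K_{j-1},\ \|z\|\le1)\tag{3}$$

whenever $F$ has $m_j$ factors $T$ and at most $m_j$ factors $G$.

Only the numbers $\kappa_k:=\varepsilon_{j_{k-1}+1}$ remain free. There is a constant $N_k$, *independent of $\kappa_k$*, with

$$\ell_k\sum_{j_{k-1}<j\le j_k}m_j\le N_k/\kappa_k^2.$$

Fix an integer $\Delta_k\ge N_k/\gamma_k^2$. Put $n_k:=\lfloor\gamma_k^2/\kappa_k^2\rfloor$ and $L_k:=\lceil\log_2\kappa_k^{-2}\rceil$. As $\kappa_k\to0$, both numbers tend to infinity while $L_k-\log_2n_k$ stays bounded. So we can choose $\kappa_1,\kappa_2,\dots$ successively, small enough for the requirement on $(\varepsilon_j)$ and for

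$$2\ell_k\kappa_k\le\gamma_k,\qquad D_n\ge\Delta_k+1\quad(n\ge n_k),\tag{4}$$

$$L_k\le2\log_2n_k,\qquad2L_k+\Delta_k\le2\log_2(L_kn_k).\tag{5}$$

*The sets form a von Neumann pair.* By homogeneity it suffices to consider $\|x\|\le1$. Since $r(T^tx)\to0$, we have $d(T^tx,K_J)\to0$ for each $J\ge1$. So some $T^tx$ is within $\delta_J$ of a point of $K_J$ in the unit ball.

Apply (3) for $j=J+1,J+2,\dots$, and use Theorem 6(a). This shows that the nonincreasing sequence $\|T^tx\|$ has limit at most $2\sum_{j\ge J}\delta_j$. As $J$ is arbitrary, $T^tx\to0$. Now use Lemma 7(b).

*A model round.* We drop the index $k$ from $\gamma,\ell,\kappa,\Delta,L$. Starting from $a=a_{k-1}$, first apply $2n_k$ maps, each $T$ or $G$. The result is the initial value of two stored points, the *anchor* $\tilde a$ and the *worker* $\tilde z$. Then run the program on the worker as follows.

- An instruction $R$ becomes $m_j$ steps $\tilde z\mapsto T\tilde z$ for each $j=j_{k-1}+1,\dots,j_k$.
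- A midpoint instruction becomes one step $\tilde z\mapsto\frac12B\tilde z+\frac12A\tilde a$.
- After every $\Delta$ worker steps, unless the program has ended, there is a *pause*. In it, $\tilde a$ becomes $T\tilde a$ or $G\tilde a$, and $\tilde z$ stays unchanged or becomes $G\tilde z$.

There are at most $N_k/(\Delta\kappa^2)$ pauses, hence at most $n_k$. By Lemma 8(a), the anchor is always within $\sqrt{3n_k}\,\kappa\le2\gamma$ of $a$.

Compare the worker with the exact program, counting each pause with the step before it. The initial error is at most $2\gamma$. By (3), an instruction $R$ adds at most $\gamma/\ell$. A midpoint step turns an error $\eta$ into at most $\frac12(\eta+2\gamma+\kappa)$, because $d(a,U)\le\kappa$. A pause after it adds at most $\kappa$, by Lemma 8(a).

By (4), every instruction thus turns an error $\eta$ into at most $\max\{\eta,2\gamma\}+\gamma/\ell$. The final error is at most $3\gamma$, so the worker ends within $4\gamma$ of $a_k$.

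*The schedule for (i).* Begin the round with $2n_k$ undelayed steps $x_n=Tx_{n-1}$. Each worker step is one step of the boxed iteration. A pause is one step in which both $\alpha(n)$ and $\beta(n)$ point to the anchor; its result is the new anchor. This reproduces a model round exactly. After the undelayed steps, the delays are at most $\Delta+1\le D_n$, by (4).

*The schedule for (ii).* To *fetch* an earlier iterate $x_s$, take $L$ consecutive steps with $\beta(n)=n-1$ and $\alpha(n)=s$. Let $u$ be the iterate just before these steps. Since $B$ is linear, their result is

$$Gx_s+2^{-L}B(u-Ax_s).$$

All iterates lie in the unit ball, so this is within $2\kappa^2$ of $Gx_s$.

Begin the round with $n_k$ undelayed steps. Then fetch the latest iterate $n_k$ times in succession. During these fetches, $n\ge n_k$ and the delays are at most $L$.

Now run the program. In a pause, fetch first the anchor and then the worker, and let the two results replace them. At each worker step, the worker is then $x_{n-1}$, as required. In this part of the round, $n\ge Ln_k$ and the delays are at most $2L+\Delta$. By (5), all delays are at most $2\log_2n$.

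There are at most $3n_k$ fetches. All operations of a model round are nonexpansive for the maximum norm on the pair $(\tilde a,\tilde z)$. So the outcome differs from that of a model round by at most $6n_k\kappa^2\le6\gamma^2\le\gamma$.

*Joining the rounds.* In either schedule, round $k$ refers only to its input and to its own iterates. Its last iterate is therefore a nonexpansive function of the input, and this function takes $a_{k-1}$ to within $5\gamma_k$ of $a_k$.

By induction, the iterate ending round $k$ is within $5\sum_i\gamma_i=\frac14$ of $a_k$. Its norm is thus at least $\frac14$. Since $\alpha(n),\beta(n)\to\infty$, a norm limit of $(x_n)$ would be a fixed point of $T$, that is, $0$. Hence there is no norm limit. $\square$

## Convergence under smaller delays

The expansion of $x_n$ into products used in [1] needs linearity. We keep its underlying branching and describe it by coin tosses. In this section, $U$ and $V$ are general again. Put $\rho:=\max\{\|x_0\|,\|x_1\|\}$, so that $\|T^tx_k\|\le\rho$ for all $t,k$.

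Start a Markov chain at $\xi_0=n$. From $\xi_s=k\ge2$, a fair coin chooses $(P_s,\xi_{s+1})$ to be $(A,\alpha(k))$ or $(B,\beta(k))$. We write

- $\mathcal F_s$ for the $\sigma$-field of the first $s$ tosses;
- $\pi(k)$ for the probability of visiting $k$;
- $S(m)$ for the first $s$ with $\xi_s\le m$;
- $\mathbb E_k$ for expectation when the chain starts at $k$ instead of $n$.

For a sequence $h$, put $(\mathcal Lh)_k:=h_k-\frac12h_{\alpha(k)}-\frac12h_{\beta(k)}$. We call $h$ *harmonic* where $\mathcal Lh=0$. Telescoping along the chain gives, for $1\le m\le m'$,

$$\mathbb E\,h_{\xi_{S(m')}}-\mathbb E\,h_{\xi_{S(m)}}=\sum_{m<k\le m'}\pi(k)(\mathcal Lh)_k.\tag{6}$$

The vector $\zeta_s:=P_sx_{\xi_{s+1}}-x_{\xi_s}$ has mean zero given $\mathcal F_s$. For $k\ge2$, define

$$e_k:=\mathbb E_k\big[\|\zeta_0\|^2+\|x_{\xi_1}-P_0x_{\xi_1}\|^2\big].$$

By (1) with $y=0$, the sequence $h_k=\|x_k\|^2$ satisfies $(\mathcal Lh)_k\le-e_k$. Moreover, $r(x_k)^2\le e_k$ and $\|x_{\xi_{s+1}}-x_{\xi_s}\|^2\le4e_{\xi_s}$. Hence

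$$\sum_{k\ge2}\pi(k)e_k\le\rho^2,\qquad r(x_{\xi_{s+1}})^2\le9e_{\xi_s}.\tag{7}$$

In the next two lemmas, $(W_k)$ is a sequence in a Hilbert space, and $v_k(W):=\frac14\|W_{\alpha(k)}-W_{\beta(k)}\|^2$ is its one-step variance.

**Lemma 10** Suppose the points $W_k,W_{\alpha(k)},W_{\beta(k)}$ with $m<k\le m'$ form a set of diameter at most $\omega$. Then

$$\sum_{m<k\le m'}\pi(k)v_k(W)\le\omega^2+2\omega\sum_{m<k\le m'}\|(\mathcal LW)_k\|.$$

**Proof.** For $h_k:=\|W_k-W_{m'}\|^2$ and $m<k\le m'$, we have $(\mathcal Lh)_k\le2\omega\|(\mathcal LW)_k\|-v_k(W)$. Apply (6), whose left side is at least $-\omega^2$. $\square$

The exponent $D/2$ in the next lemma is the source of the constant $2$.

**Lemma 11** Suppose $\beta(k)=k-1$ for all $k$.

(a) Let $a\ge D\ge1$ be integers. Suppose $W$ is harmonic and the delays are at most $D$ for $a<k\le a+3D$. Then the diameter of $W$ on $(a+2D,a+3D]$ is at most $1-2^{-D/2}$ times its diameter on $(a-D,a]$.

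(b) If $W$ is harmonic and $k-\alpha(k)\le2\log_2k$ for all large $k$, then $W$ converges in norm.

**Proof.** (a) Testing against unit vectors and rescaling, we may assume that $W$ is real, with minimum $0$ and maximum $1$ on $(a-D,a]$. Let $\sigma$ and $1-\tau$ be its minimum and maximum on $(a+2D,a+3D]$.

As a window of $D$ consecutive indices moves to the right, its maximum cannot increase and its minimum cannot decrease. So each window in $(a-D,a+3D]$ contains a value $\le\sigma$ and a value $\ge1-\tau$. Choose $k\in(a+D,a+2D]$ with $W_k\le\sigma$. At least $D$ consecutive integers $k'$ satisfy $|k-k'|\le D/2$, so one of them has $W_{k'}\ge1-\tau$.

For $a<i\le a+3D$, we have $W_i\ge\frac12W_{i-1}$ and $1-W_i\ge\frac12(1-W_{i-1})$. If $k'\le k$, this gives $\sigma\ge2^{-D/2}(1-\tau)$. Otherwise it gives $\tau\ge2^{-D/2}(1-\sigma)$. In both cases, $\sigma+\tau\ge2^{-D/2}$.

(b) Let $\omega_i$ be the diameter of $\{W_k:k>\frac34 2^i\}$. For large $i$, apply (a) with $D=2(i+1)$ to $\lfloor2^{i-1}/(3D)\rfloor$ consecutive stretches beginning at $2^i$. This bounds the diameter of $W$ on $(\frac34 2^{i+1},2^{i+1}]$, and all later terms are convex combinations of those terms. We obtain $\omega_{i+1}\le e^{-1/(30i)}\omega_i$ for large $i$. Hence $\omega_i\to0$. $\square$

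**Theorem 12** Let $(U,V)$ be a von Neumann pair, and let $x_0,x_1\in X$.

(i) If the delays are bounded, then $d(x_n,Z)\to0$.

(ii) If $\beta(n)=n-1$ for all $n$, and $n-\alpha(n)\le c\log_2n$ for some $c<2$ and all large $n$, then $(x_n)$ converges in norm to a point of $Z$.

**Proof.** In case (i), let $D$ be an integer bound for the delays. Constants $C$ depend only on $\rho$ and on $D$ or $c$. We work above an index beyond which the assumed bound holds and the delays at $k$ are at most $k/2$.

*Comparison with an undelayed orbit.* Fix large $m<m'<n$, and write $S:=S(m)$, $S':=S(m')$. For $0\le s\le S$, define

$$Y_s:=T^{\Theta_s}x_{\xi_S},\qquad\Theta_s:=\begin{cases}\xi_s&\text{in case (i)},\\ t_0+S-s&\text{in case (ii)},\end{cases}$$

where $t_0:=\lceil m/\log_2m\rceil$. In both cases, $1\le\Theta_s-\Theta_{s+1}\le C$.

Let $s<S$ and $u:=x_{\xi_{s+1}}$. Apply (2) to each step from $Y_{s+1}$ to $Y_s$. Since $r$ is nonincreasing along these steps,

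$$\|u-Y_s\|^2\le\|u-Y_{s+1}\|^2+Cr(u)^2-\tfrac12r(Y_s)^2.$$

By (1), $\|P_su-Y_s\|^2\le\|u-Y_s\|^2+4r(u)r(Y_s)$. Using $P_su=x_{\xi_s}+\zeta_s$ and (7), we get

$$\|x_{\xi_s}-Y_s\|^2\le\|x_{\xi_{s+1}}-Y_{s+1}\|^2+Ce_{\xi_s}+2\langle\zeta_s,Y_s-x_{\xi_s}\rangle.$$

Sum over $S'\le s<S$ and take expectations. The event $\{S'\le s<S\}$ belongs to $\mathcal F_s$, and $\zeta_s$ is a martingale difference. So in the last term we may replace $Y_s-x_{\xi_s}$ by $\mathbb E[Y_s|\mathcal F_{s+1}]-\mathbb E[Y_s|\mathcal F_s]$. Lemma 7(a) and the Cauchy–Schwarz inequality yield

$$\mathbb E\|x_{\xi_{S'}}-Y_{S'}\|^2\le\mathbb E\big[\Theta_Sr(x_{\xi_S})^2\big]+C\eta+2\sqrt{\eta\mathcal V},\tag{8}$$

where

$$\eta:=\sum_{m<k\le m'}\pi(k)e_k,\qquad\mathcal V:=\mathbb E\sum_{s<S}\big\|\mathbb E[Y_s|\mathcal F_{s+1}]-\mathbb E[Y_s|\mathcal F_s]\big\|^2.$$

We show next that $\mathcal V\le C$, uniformly in $m$ and $n$.

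*The bound on $\mathcal V$ in case (i).* For $k>m-D$, let $h_k\in\mathbb R^D$ be the distribution of $\xi_S$ for the chain started at $k$. This sequence is harmonic for $k>m$ and has diameter at most $\sqrt2$. If $\xi_s=k>m$, then

$$\mathbb E[Y_s|\mathcal F_{s+1}]=\sum_{m-D<j\le m}h_{\xi_{s+1}}(j)\,T^kx_j.$$

Its conditional variance given $\mathcal F_s$ is at most $D\rho^2v_k(h)$. Lemma 10 gives $\mathcal V\le2D\rho^2$.

*The bound on $\mathcal V$ in case (ii).* Put $W_k:=\mathbb E_k[T^{t_0+S+1}x_{\xi_S}]$. For $s<S$ we have $\mathbb E[Y_s|\mathcal F_{s+1}]=W_{\xi_{s+1}}$, so $\mathcal V=\sum_{k>m}\pi(k)v_k(W)$.

A chain started at $k>m$ has $S\ge(k-m)/(2\log_2k)$, and hence

$$t_0+S\ge k/(2\log_2k).\tag{9}$$

By Lemma 7(a),

$$\|(\mathcal LW)_k\|=\big\|\mathbb E_k\big[T^{t_0+S+1}x_{\xi_S}-T^{t_0+S}x_{\xi_S}\big]\big\|\le C\frac{\log k}{k}\qquad(k>m).$$

Because $c<2$, we can fix an integer $p$ with $p-1>cp/2$. Consider a block $(i^p,(i+1)^p]$ with $(i-1)^p\ge m$. Let $W'$ agree with $W$ up to index $(i-1)^p$ and be harmonic afterwards. By induction, for $k\le(i+1)^p$,

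$$\|W_k-W'_k\|\le\sum_{(i-1)^p<l\le(i+1)^p}\|(\mathcal LW)_l\|\le C\frac{\log i}{i}.$$

In this range, the delays are at most $D':=\lfloor cp\log_2(i+1)\rfloor$. Apply Lemma 11(a) repeatedly within the preceding block. The diameter of $W'$ on $(i^p-D',(i+1)^p]$ is then at most

$$2\rho\exp\Big(-(i+1)^{-cp/2}\Big\lfloor\frac{i^p-(i-1)^p}{3D'}\Big\rfloor\Big)\le\frac Ci.$$

So $W$ has diameter at most $C(\log i)/i$ there. By Lemma 10, the block contributes at most $C(\log i)^2/i^2$ to $\mathcal V$, and these bounds are summable. The remaining indices $k>m$ lie in at most two blocks. They contribute at most $C$, by Lemma 10 with $\omega=2\rho$.

*The choice of $m$ and $m'$.* Let $M$ be large, $n>4M$, and $M<m\le2M$. The last visited state above $m$ lies in $(M,4M]$. A given state plays this role for at most $D^*$ values of $m$, where $D^*:=D$ in case (i) and $D^*:=2\log_2(4M)$ in case (ii). Also, $\Theta_S\le CM/D^*$. Averaging over $m$ and using (7), we find $m\in(M,2M]$ with

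$$\mathbb E\big[\Theta_Sr(x_{\xi_S})^2\big]\le C\sum_{M<k\le4M}\pi(k)e_k.\tag{10}$$

By Lemma 7(b), each limit $z_j:=\lim_tT^tx_j$ exists and lies in $Z$. In case (ii), the sequence $k\mapsto\mathbb E_kz_{\xi_{S(m)}}$ is harmonic for $k>m$. By Lemma 11(b), it has a limit $z^{(m)}\in Z$.

Fix $\varepsilon>0$ and an integer $N$. Choose large $M_1,\dots,M_{N+1}$ successively, with $M_{l+1}\ge4M_l$, so that the following hold whenever $M_l<m\le2M_l$, $m'=M_{l+1}$ and $n>m'$:

- $\|Y_{S'}-z_{\xi_S}\|\le\varepsilon$;
- in case (ii), also $\|\mathbb E[z_{\xi_S}|\mathcal F_{S'}]-z^{(m)}\|\le\varepsilon$.

This is possible because, for given $M_l$, only finitely many $m$ and $\xi_S$ occur, while $\xi_{S'}>m'/2$. In particular, $\Theta_{S'}\to\infty$ uniformly as $m'\to\infty$; in case (ii) this follows from (9).

Let $n>M_{N+1}$. By (7), some $l\le N$ satisfies $\sum_{M_l<k\le M_{l+1}}\pi(k)e_k\le\rho^2/N$. Take $m':=M_{l+1}$, and take $m$ from (10) with $M=M_l$. The right side of (8) is then at most $C/\sqrt N$. This is at most $\varepsilon^2$ if $N$ was chosen large enough. Thus

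$$\mathbb E\|x_{\xi_{S'}}-z_{\xi_S}\|\le2\varepsilon.\tag{11}$$

*The limit.* The sequences $h_k=d(x_k,Z)$ and $h_k=\|x_k-z\|$, for $z\in Z$, satisfy $\mathcal Lh\le0$. So (6) and (11) give $d(x_n,Z)\le2\varepsilon$ for all $n>M_{N+1}$. This proves (i).

In case (ii), conditioning on $\mathcal F_{S'}$ in (11) gives

$$\|x_n-z^{(m)}\|\le\mathbb E\|x_{\xi_{S'}}-z^{(m)}\|\le3\varepsilon.$$

Some pair $(m,m')$ is selected for infinitely many $n$; fix it. The first inequality holds for every $n>m'$. The middle term is harmonic as a function of $n>m'$, so it converges by Lemma 11(b). Hence $\limsup_n\|x_n-z^{(m)}\|\le3\varepsilon$. As $\varepsilon$ is arbitrary, $(x_n)$ is Cauchy, and its limit lies in $Z$. $\square$

**Remark 13** Theorem 9 has no analogue for subspaces. Suppose $U,V$ are subspaces and $\alpha(n),\beta(n)\to\infty$. With $S=S(1)$ and $P_Z$ the projection onto $Z$,

$$x_n-P_Zx_n=\mathbb E\big[(P_0\cdots P_{S-1}-P_Z)x_{\xi_S}\big].$$

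The number of alternations in the product tends to infinity in probability. So the right side tends to $0$ by von Neumann's theorem; this is the argument of [1]. The sequence $(P_Zx_n)$ is harmonic. By Lemma 11(b), $(x_n)$ therefore converges in norm for every schedule of the class in Theorem 9(ii).

**Remark 14** The conclusion of Theorem 12(i) is norm convergence when $Z$ is a single point. In general it cannot be strengthened to convergence, as the iteration $x_n=x_{n-2}$ with $U=V=\mathbb R$ shows.

## Conclusion

The two limits were obtained in three steps.

**Step 1** Two explicit walks gave a chain of cones along which all projection orbits tend to $0$, although an orbit along a subchain does not.

**Step 2** We encoded the chain in one cone and one hyperplane. Without delays, the iteration follows the whole chain. With arbitrarily slowly growing delays, or with a single delay of at most $2\log_2n$, it can follow the subchain.

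**Step 3** Comparing a random path of iterates with an undelayed orbit ruled out this behavior for bounded delays, and for a single delay of at most $c\log_2n$ with $c<2$.

In particular, the iteration of Bauschke and Corless converges in norm for every von Neumann pair of convex sets. This guarantee survives the replacement of their delay $2$ by arbitrary delays eventually bounded by $c\log_2n$, where $c>0$, exactly when $c<2$.
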